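# Inverse-Polynomial $L_1$ Approximation by Quadratic Submodular Functions Can Require Doubly Exponentially Many Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $k$ Boolean variables can be minimized by max-flow once it is written as the minimum of a quadratic submodular function over auxiliary variables. Ramalingam, Russell, Ladický and Torr bounded the number of auxiliary variables by the Dedekind number $D(k)$, and gave a linear program for the best such representation in the $L_1$ norm. We ask how many variables can be saved by accepting a small error. We show that, for an absolute constant $C$ and all large $k$, some exactly representable function with values in $[0,1]$ needs $2^{2^k/k^C}$ auxiliary variables to reach mean error $k^{-C}$. Over representable $[0,1]$-valued functions of any arity, the worst-case number needed for mean error $\varepsilon$ is $2^{2^{(1/\varepsilon)^{\Theta(1)}}}$. The construction also gives capacitated undirected graphs with $k$ terminals all of whose cut sparsifiers of quality $1+k^{-C}$ have at least $2^{2^k/k^C}$ vertices. To our knowledge, published lower bounds for unrestricted representations are at most singly exponential, even for zero error.

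**Keywords:** submodular functions, auxiliary variables, Dedekind number, cut sparsifiers, PCPs of proximity

## 1 Introduction

Quadratic submodular functions are cut functions, so max-flow minimizes them [13]. A term of higher order is usually handled by writing it as the minimum of such a function over additional variables. This is always possible for cubic submodular functions [5], but not for all submodular functions of four variables [24]. This paper studies how many additional variables are needed when a small error is allowed.

*Exact transformations:* Ramalingam et al. [21] observed that the optimal state of an additional variable is a monotonic Boolean function of the original variables. Hence $D(k)$ additional variables suffice, where $D(k)$ counts the monotonic Boolean functions of $k$ variables. In graph terms, the question is how small a network can be if it preserves all minimum cuts between $k$ terminals. There the upper bounds are doubly exponential [12,16] and the lower bounds are $2^{\Omega(k)}$ [16,17]. A doubly exponential lower bound is known when the small network must be a contraction of the given one [14].

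*Approximate transformations:* The linear program of [21] minimizes the $L_1$ error of a representation. Because $D(k)$ is so large, its authors suggest adding the variables gradually. This raises the question of how quickly the error falls. For cut sparsifiers of quality $1+\varepsilon$, Chen and Tan [6] proved a size bound of $k^{\tilde\Omega(1/\varepsilon)}$ for contractions. Recent lower bounds for approximate flow sparsifiers [7] also concern contractions and their convex combinations.

*Notations:* Let $\mathbb B=\{0,1\}$. We identify a Boolean vector with the set of variables equal to 1. We write $\mathcal F^2$ for the quadratic polynomials whose bilinear coefficients are all nonpositive.

**Definition 1.** For $h(\mathbf x,\mathbf z)\in\mathcal F^2$, let $\hat h(\mathbf x)=\min_{\mathbf z}h(\mathbf x,\mathbf z)$. The entries of $\mathbf z$ are the *auxiliary variables* (AVs). The class $\mathcal F^k_2$ consists of all functions $\hat h$ on $\mathbb B^k$.

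**Definition 2.** The *mean error* of $h$ for $f$ is $\|f-\hat h\|_1=2^{-k}\sum_{\mathbf x}|f(\mathbf x)-\hat h(\mathbf x)|$. For $f\in\mathcal F^k_2$ with values in $[0,1]$, take the infimum of the mean error over all $h\in\mathcal F^2$ with at most $m$ AVs. Let $\operatorname{err}(m)$ be the supremum of this quantity over all $k$ and all such $f$.

### 1.1 Problem statement and main contributions

*Nearly a Dedekind number of AVs:* For all large $k$ we construct a $[0,1]$-valued $f\in\mathcal F^k_2$ for which mean error $k^{-C}$ requires
$$2^{2^k/k^C}\ \ge\ D(k-\lceil C\log_2k\rceil)$$
AVs (Theorem 1). Nothing is assumed about the coefficients or the structure of the approximating function in $\mathcal F^2$.

*Rate of convergence:* We show that $\operatorname{err}(m)=(\log\log m)^{-\Theta(1)}$ (Theorem 2). In the worst case, therefore, the error of the linear program of [21] falls extremely slowly, however the AVs are chosen.

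*Cut sparsifiers:* The same size bound holds for arbitrary cut sparsifiers of quality $1+k^{-C}$ of some capacitated undirected graph with $k$ terminals (Corollary 1).

### 1.2 Limitations of current approaches

A table of $O(2^k\log k)$ bits describes any $[0,1]$-valued function to accuracy $k^{-C}$. Counting functions or parameters therefore cannot give a doubly exponential bound. Arguments about contractions do not apply either, since an approximation need not resemble the given representation.

Instead we recover structure inside an arbitrary approximation. We find a measure on its variables under which most variables spell out a codeword. The decoded messages have a distribution that is almost invariant under the generators of an expander. Hence more than half of all messages occur.

Several ingredients are borrowed. Local tests are used to force large dimension robustly in quantum self-testing [19]. Our test graph uses expander replacement [20] and bit-fixing routes [23], and our addresses use superimposed codes [15]. Lemma 9 combines graphs of geometric cells [2], flow certificates for minimal surfaces [10], and Berkowitz's removal of negations on a slice [4].

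## 2 Preliminaries

Let $h\in\mathcal F^2$. For disjoint sets of variables $S,S'$, let $w(S,S')\ge0$ be minus the sum of the bilinear coefficients between them. For arbitrary sets put $w[S,S']=w(S\setminus S',S'\setminus S)$. Then
$$h(S)+h(S')=h(S\cap S')+h(S\cup S')+w[S,S'].\tag{1}$$

**Definition 3.** The *trace* of $S$ is its set $T$ of original variables. Its *excess* is $\operatorname{ex}(S)=h(S)-\hat h(T)\ge0$. A set of excess zero is *optimal*.

If $S,S'$ have traces $T,T'$, then (1) gives
$$\operatorname{ex}(S\cap S')+\operatorname{ex}(S\cup S')+w[S,S']=\operatorname{ex}(S)+\operatorname{ex}(S')+\big(\hat h(T)+\hat h(T')-\hat h(T\cap T')-\hat h(T\cup T')\big).\tag{2}$$
The last bracket vanishes when the traces are nested. Call $T,T'$ a *modular pair* of $f$ if the corresponding bracket for $f$ vanishes. For such a pair, the bracket in (2) is at most the sum of $|f-\hat h|$ over the four traces. In either case (2) bounds each of the three nonnegative terms on its left. We call this *uncrossing* $S$ and $S'$.

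Given capacities $c\ge0$ on ordered pairs of nodes, a *flow* is an antisymmetric function $\phi\le c$. We write $\operatorname{div}\phi(u)=\sum_v\phi(u,v)$. Functions on nodes and pairs are extended to sets by summation.

**Lemma 1.** Let $G\in\mathcal F^2$ be defined on the subsets of $U$, with $G\ge0$ and $G(\emptyset)=0$. There are capacities on $U\cup\{\infty\}$ such that $G(Z)=c(Z,\bar Z)$, where $\bar Z=(U\cup\{\infty\})\setminus Z$. If a measure $\beta$ on $U$ satisfies $\beta(Z)\le G(Z)+\eta$ for all $Z$, then some flow has $0\le\operatorname{div}\phi\le\beta$ on $U$ and $\operatorname{div}\phi(U)\ge\beta(U)-\eta$. Every flow satisfies
$$(c-\phi)(Z,\bar Z)=G(Z)-\operatorname{div}\phi(Z).\tag{3}$$

*Proof.* Write $G$ as a source–sink cut function plus a constant, and pass to the residual network of a maximum flow. Its cut function is $G-\min G=G$. Since $G(\emptyset)=0$, no arc leaves the source, and we delete the source. For the second claim, attach a new source with capacities $\beta$ and apply the max-flow min-cut theorem. Equation (3) follows from antisymmetry. ∎

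Let $\Omega=(\mathbb Z/2^N\mathbb Z)^2$, with uniform probability measure $\lambda$. Let $\pi_0$ be the identity. Let $\pi_1,\dots,\pi_4$ map $(x,y)$ to $(x,x+y)$, $(x,x+y+1)$, $(x+y,y)$ and $(x+y+1,y)$, respectively. We use four published results.

* **Expansion** [11]. There is an absolute $\kappa>0$ such that $|\bigcup_j\pi_jF|\ge(1+\kappa)|F|$ whenever $F\subseteq\Omega$ and $|F|\le|\Omega|/2$.
* **Codes** [22]. There is a systematic code $\operatorname{Enc}:\Omega\to\mathbb B^P$ with $|P|=\Theta(N)$, an encoding circuit of size $O(N)$, and relative distance at least an absolute constant $\Delta>0$.
* **PCPs of proximity** [3,8], see also [18]. Fix $\rho>0$. Every Boolean circuit of size $q$ has a nonadaptive verifier that uses one of $q(\log q)^{O(1)}$ random strings and reads $O(1)$ bits of the input and a proof. Every satisfying input has a proof that is always accepted. An input at relative distance more than $\rho$ from all satisfying inputs is rejected with probability at least $1/2$, whatever the proof.
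* **Juntas** [9, Theorem 1.1]. For $0<\varepsilon<1/2$, every submodular $f:\mathbb B^k\to[0,1]$ is within $\varepsilon$, in the uniform $L_2$ norm, of a function of $O(\varepsilon^{-2}\log(1/\varepsilon))$ variables.

## 3 Auxiliary Variables as Codewords

### 3.1 Functions that encode a test

**Definition 4.** A *test graph* is a bipartite graph together with a vertex labeling $\Lambda_\omega$ for each $\omega\in\Omega$, using labels from a finite set $\Sigma$. The two parts use disjoint sets of labels. One part contains $P$, and
$$\Lambda_\omega(x)=\big(\operatorname{Enc}(\pi_j\omega)_x\big)_{j=0}^4\qquad(x\in P).$$
A label is *legal* at a vertex if some $\Lambda_\omega$ uses it there. A labeling *violates* an edge if no $\Lambda_\omega$ agrees with it at both ends. The graph is *$\gamma$-sound*, where $0<\gamma\le 1$, if every labeling that violates at most a $\gamma$ fraction of the edges agrees with some $\Lambda_\omega$ outside a $\Delta/4$ fraction of $P$.

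A *site* is a vertex or an edge. For a site $s$, let $W_{s\sigma}$ be the set of $\omega$ for which $\Lambda_\omega$ gives the label $\sigma$ to a vertex of $s$.

Our functions have three kinds of variables:

* address variables, a setting of which is an *address* $a$;
* seven *controls* $\mathcal C=\{b_1,b_2,t_0,\dots,t_4\}$;
* *gates* $g_{i\sigma}$, for $i\in\{1,2\}$ and $\sigma\in\Sigma$.

Let $s$ be a site and $Q$ a set of controls and gates. Put $W_i=\Omega$ if $b_i\in Q$, and $W_i=\bigcup_{g_{i\sigma}\in Q}W_{s\sigma}$ otherwise. Define
$$r_s(Q)=\min_{F_1\supseteq W_1,\ F_2\supseteq W_2}\Big(\lambda(F_1)+\lambda(F_2)+\sum_{t_j\in Q}\big(1-\lambda(F_1\cap\pi_j^{-1}F_2)\big)\Big).$$
This function is nondecreasing in $Q$, and direct minimization gives
$$r_s(Q)=\begin{cases}\lambda(W_1)+\lambda(W_2)&\text{if $Q$ contains none of }t_0,\dots,t_4,\\ 1+\lambda(W_1\cup\pi_j^{-1}W_2)&\text{if $t_j$ is the only one of them in }Q,\\ 2&\text{if }b_1,b_2\in Q.\end{cases}\tag{4}$$
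For $Q\subseteq\mathcal C$ it does not depend on $s$, and we write $r(Q)$.

**Definition 5.** A function $f(a,Q)$ *encodes* the test graph if there are a function $B$ and an address $a_s$ for each site such that:

* (E1) $a_x\subseteq a_s$ whenever $x$ is an end of the edge $s$;
* (E2) $f(a,Q)=B(a)+r(Q)$ for every address $a$ and every $Q\subseteq\mathcal C$;
* (E3) $f(a_s,Q)=B(a_s)-\sum_{g_{i\sigma}\in Q}\lambda(W_{s\sigma})+r_s(Q)$ for every site $s$ and every $Q$.

Let $h\in\mathcal F^2$ be any approximation of such an $f$, and put $\operatorname{dev}(a)=\max_Q|f(a,Q)-\hat h(a,Q)|$. Choose a base address $a^0$. For each site $s$, choose a walk $a^0,\dots,a^\ell=a_s$ that changes one variable at each step, and put
$$\delta_s=(\ell+1)\sum_{l=0}^{\ell}\operatorname{dev}(a^l).$$
A *random site* is, with probability $1/3$ each, a uniform element of $P$, a uniform edge, or a uniform end of a uniform edge.

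**Proposition 1.** There is $c_0>0$, depending only on $|\Sigma|$, with the following property. If $f$ encodes a $\gamma$-sound test graph and $\mathbb E_s\delta_s\le c_0\gamma^2$, then $h$ has more than $|\Omega|/2-7$ AVs.

The rest of this section proves the proposition. Put $\eta=\sqrt{c_0}\,\gamma$. Implied constants depend only on $|\Sigma|$. A quantity depending on the site is *small* if its positive part has mean $O(\eta)$. It is taken to be zero at sites where it is undefined. A small quantity on vertices remains small when evaluated at the ends of an edge. Note that $\operatorname{dev}(a^0)\le\delta_s$ for every $s$, and so $\operatorname{dev}(a^0)\le\eta^2$.

### 3.2 A common network for all addresses

By uncrossing, choose optimal sets $Y_0\subseteq X_0$ with traces $(a^0,\emptyset)$ and $(a^0,\mathcal C)$. Let $U=X_0\setminus Y_0$. This set consists of the controls and some AVs. For $Z\subseteq U$, define $G(Z)=h(Y_0\cup Z)-h(Y_0)$. By (E2),
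$$G(Z)\ge r(Z\cap\mathcal C)-2\operatorname{dev}(a^0).\tag{5}$$
If $Z$ contains no control, then $G(Z)\ge0$ by the optimality of $Y_0$. Otherwise $r(Z\cap\mathcal C)\ge1$, and $G(Z)\ge0$ by (5) once $c_0\le1/2$. Fix capacities $c$ for $G$ as in Lemma 1.

The approximation may be poor at atypical addresses, such as the union of two distant ones. We therefore relate each address to $G$ one step at a time.

**Lemma 2.** For each site $s$ there are disjoint sets $I_s,U_s\subseteq U$ with $\mathcal C\subseteq U_s$, and a set $Y_s$ of trace $(a_s,\emptyset)$ disjoint from $U_s$, with the following properties. The sets $Y_s$ and $X_s=Y_s\cup U_s$ have excess $O(\delta_s)$, and
$$h(Y_s\cup Z)=B(a_s)+G(I_s\cup Z)+O(\delta_s)\qquad(Z\subseteq U_s).\tag{6}$$
For a set $S$ of trace $(a_s,Q)$, the set $\tau S=I_s\cup(S\cap U_s)$ satisfies
$$G(\tau S)\le r_s(Q)+\operatorname{ex}(S)+O(\delta_s).\tag{7}$$

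*Proof.* Let $e=\sum_l\operatorname{dev}(a^l)$. At the current address $a$ of the walk we maintain sets $Y\subseteq X$ of traces $(a,\emptyset)$ and $(a,\mathcal C)$, together with a set $I$. Initially these are $Y_0$, $X_0$ and $\emptyset$. Let $a'$ be the next address.

* If $a\subset a'$, take an optimal set $A$ of trace $(a',\emptyset)$. Put $Y'=Y\cup A$, $X'=X\cup A$ and $Y^*=X\cap Y'$.
* If $a'\subset a$, take an optimal set $A$ of trace $(a',\mathcal C)$. Put $Y'=Y\cap A$, $X'=X\cap A$ and $Y^*=Y$.

All pairs of traces here are nested or, by (E2), modular. Uncrossing with $A$ shows that each of the two excesses grows by at most $2\operatorname{dev}(a)+2\operatorname{dev}(a')$. Both therefore stay at most $4e$ along the walk.

In both cases $X'\setminus Y'\subseteq X\setminus Y^*$. Uncross $X,Y'$ in the first case and $X',Y$ in the second. This gives $\operatorname{ex}(Y^*)=O(e)$ and $w(X'\setminus Y',\,Y'\triangle Y^*)=O(e)$. Hence, for $Z\subseteq X'\setminus Y'$,
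$$h(Y'\cup Z)-h(Y')=h(Y^*\cup Z)-h(Y^*)+O(e).$$
Here $h(Y')=B(a')+O(e)$ and $h(Y^*)=B(a)+O(e)$. If we add $Y^*\setminus Y$ to $I$, then (6) passes from $(Y,X)$ to $(Y',X')$ with an additional error $O(e)$. It holds initially with error $\operatorname{dev}(a^0)$, so the final error is $O((\ell+1)e)=O(\delta_s)$.

For (7), the set $S'=S\cup Y_s$ has excess at most $\operatorname{ex}(S)+O(\delta_s)$. By submodularity,
$$h(S'\cap X_s)\le h(S')+h(X_s)-\hat h(a_s,Q\cup\mathcal C).$$
Now apply (E3), the values $r_s(\mathcal C)=r_s(Q\cup\mathcal C)=2$, and (6). ∎

The map $\tau$ preserves unions and intersections. Its site will be clear from the context.

### 3.3 A measure on the auxiliary variables

The next lemma shows that the overlap between two gates is carried by actual nodes of $G$.

**Lemma 3.** Fix a vertex $x$ and a label $\sigma$. Write $g_i=g_{i\sigma}$ and $p=\lambda(W_{x\sigma})$. At address $a_x$ there are sets $S,R_1,R_2$ of traces $\{g_1,g_2,t_0\}$, $\{b_1\}$ and $\{b_2\}$ with $R_1\cap R_2\subseteq S$. For $i=1,2$, the sets $S$, $R_i$ and $S\cup R_i$ have excess $O(\delta_x)$, and
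$$G(\tau(S\cap R_i))\ge p-O(\delta_x).$$

*Proof.* Call a set *good* if its excess is $O(\delta_x)$. The symbols $\approx,\lesssim,\gtrsim$ hide additive errors $O(\delta_x)$. Subtract from $h$ the constant and the linear gate terms in (E3), and call the result $\tilde h$. It still satisfies (1). A set of trace $Q$ has $\tilde h\gtrsim r_x(Q)$, with approximate equality exactly when it is good.

Take good sets $M_i,L_i\supseteq Y_x$ of traces $\{g_i,b_i\}$ and $\{g_{3-i},t_0,b_i\}$. By (4) these traces form a modular pair, since their values are $1,2$ and their intersection and union also have values $1,2$. Hence $R_i=L_i\cap M_i$ and $L_i\cup M_i$ are good, and $w[L_i,M_i]\approx0$. The pair $\{b_1\},\{b_2\}$ is modular too, so $R_1\cap R_2$ is good.

Take an optimal set $A$ of trace $\{g_1,g_2,t_0\}$, and put
$$S=\big(A\cap(L_1\cup M_1)\cap(L_2\cup M_2)\big)\cup(R_1\cap R_2).$$
Each operation here involves nested traces, so $S$ is good and $\tilde h(S)\approx1+p$. Also $Y_x\subseteq S\subseteq L_i\cup M_i$.

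Apply (1) to $S\cap L_i$ and $S\cap M_i$. Their interaction term is at most $w[L_i,M_i]$, and so
$$\tilde h(S\cap R_i)\approx\tilde h(S\cap L_i)+\tilde h(S\cap M_i)-\tilde h(S)\gtrsim(1+p)+p-(1+p)=p.$$
Applying (1) to $S$ and $R_i$ now gives $\tilde h(S\cup R_i)+w[S,R_i]\lesssim2$. The trace of $S\cup R_i$ has value 2. Thus $S\cup R_i$ is good and $w[S,R_i]\approx0$.

It remains to transfer this information to $G$. Uncross $S\cup R_i$ with $X_x$; all four traces have value 2. We find that $S\cup R_i\cup X_x$ is good and that
$$w\big(S\setminus X_x,\ X_x\setminus(S\cup R_i)\big)\approx0.$$
Since $R_1\cap R_2\subseteq S$, the two sets $X_x\setminus(S\cup R_i)$ cover $X_x\setminus S$. Hence $w[S,X_x]\approx0$. Moreover, $S\cup X_x$ is the intersection of the two good sets $S\cup R_i\cup X_x$, which have equal traces, so it is good. By (1), $\tilde h(S\cap X_x)\approx1+p$, and by (6), $G(\tau S)\approx1+p$.

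Finally, $w[\tau S,\tau R_i]\le w[S,R_i]$. So (1), (5) and (7) give
$$G(\tau(S\cap R_i))\approx G(\tau S)+G(\tau R_i)-G(\tau(S\cup R_i))\gtrsim(1+p)+1-2=p.\qquad∎$$

The sets $R_i$ still depend on $x$ and $\sigma$. We remove this dependence by sampling. Measures on $U$ are extended by zero to all other variables.

**Lemma 4.** For $i=1,2$ there are a measure $\mu_i$ on $U$ and sets $T_i(x,\sigma)$ of trace $(a_x,\{g_{i\sigma}\})$ such that:

(a) $\mu_i(Z)\le G(Z)+O(\eta)$ for all $Z\subseteq U$. If $Z$ contains a control other than $b_i$, then $\mu_i(Z)\le G(Z)-1+O(\eta)$.

(b) $\mu_i(U)=1+O(\eta)$, and $\mu_i(U\setminus U_s)$ is small.

(c) For each $\sigma$, both $\operatorname{ex}(T_i(x,\sigma))$ and $\lambda(W_{x\sigma})-\mu_i(T_i(x,\sigma))$ are small.

*Proof.* We treat $i=1$, the other case being symmetric. By (5), Lemma 1 applies to unit masses at $t_0$ and $b_2$. Let $c'=c-\phi$ for the resulting flow. By (3),
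$$c'(Z,\bar Z)\le G(Z)-2+2\operatorname{dev}(a^0)\qquad\text{if }t_0,b_2\in Z.\tag{8}$$
For $R\subseteq U$ with $R\cap\mathcal C=\{b_1\}$, define a measure by $\mu_R(Z)=c'(Z\cap R,\bar R)$. The flow has no divergence in $R$. Hence (3) gives $\mu_R(U)=G(R)$ and
$$\mu_R(Z)\le G(Z\cap R)\le\mu_R(Z)+c'(Z,\bar Z).\tag{9}$$

Let $q=\lceil1/\eta\rceil$. Draw independent pairs $(x_l,\sigma_l)$ for $0\le l\le q$, where $x_l$ is a random site conditioned to be a vertex and $\sigma_l$ is uniform. Let $R^l$ be the set $\tau R_1$ given by Lemma 3 for the $l$th pair. Put
$$R=R^1\cup\dots\cup R^q,\qquad R^+=R\cup R^0.$$
By (7), $G(R^l)\le1+O(\delta_{x_l})$. All these sets contain $b_1$. Submodularity and (5) therefore give $G(R)\le1+O(\sum_{l\ge1}\delta_{x_l})$, and the same bound for $R^+$ with the sum over $l\ge0$. Both sums have mean $O(\eta)$.

Let $S,R_1,R_2,p$ belong to the pair $(x,\sigma)=(x_0,\sigma_0)$, and put $Z^0=\tau(S\cup R_2)$. Then $Z^0\cap R^0=\tau(S\cap R_1)$. By submodularity, (5) and Lemma 3,
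$$G(Z^0\cap R^+)\ge G(Z^0\cap R^0)+G\big((Z^0\cap R^+)\cup R^0\big)-G(R^0)\ge p-O(\delta_x).$$
By (7) and (8), $c'(Z^0,\overline{Z^0})=O(\delta_x)$. So (9) yields
$$p-O(\delta_x)\le\mu_{R^+}(Z^0)\le\mu_R(Z^0)+\mu_{R^+}(R^+\setminus R).$$
The $q+1$ sets $R^l\setminus\bigcup_{l'\ne l}R^{l'}$ are disjoint and play symmetric roles. The last term therefore has mean at most $\mathbb E\,G(R^+)/(q+1)=O(\eta)$. We can thus fix the pairs with $l\ge1$ so that $G(R)\le1+O(\eta)$ and $p-\mu_R(Z^0)$ is small for each $\sigma$. Put $\mu_1=\mu_R$.

For (a), use $\mu_1(Z)\le G(Z\cap R)\le G(Z)+G(R)-G(Z\cup R)$, and bound the last term by (5).

For (b), the total mass is $G(R)=1+O(\eta)$. Since $I_s=\tau Y_s$, part (a) and (7) show that $\mu_1(I_s)$ is small. For $Z=\tau X_s=I_s\cup U_s$, equations (5) and (7)–(9) give $\mu_1(Z)\ge1-O(\delta_s)$. Together these prove (b).

For (c), part (a) and (7) show that $\mu_1(\tau R_2)$ is small. Hence $p-\mu_1(S\cap U_x\cap R)$ is small. Two applications of submodularity, together with (5) and (7), give
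$$G\big((R\cup I_x)\cap\tau X_x\big)\le G(R)+O(\delta_x).$$
By (6), the set $Y_x\cup(R\cap U_x)$, whose trace is $\{b_1\}$, therefore has small excess. Let $M$ be its union with an optimal set of trace $\{g_1,b_1\}$, and put $T_1(x,\sigma)=S\cap M$. The traces of $S$ and $M$ form a modular pair, because $(1+p)+1=p+2$. So $T_1(x,\sigma)$ has small excess. It also contains $S\cap U_x\cap R$. ∎

### 3.4 Decoding and expansion

We associate a labeling $\Lambda_i^v$ of the test graph with each $v\in U$. Call $v$ *regular* at $x$ if $v\in T_i(x,\sigma)$ for exactly one legal label $\sigma$. In that case put $\Lambda^v_i(x)=\sigma$. Otherwise use any legal label.

**Lemma 5.** The $\mu_i$-measure of the nodes that are not regular at $x$ is small. There is a map $\omega_i:U\to\Omega$ such that, for all $v$ outside a set of $\mu_i$-measure $O(\eta/\gamma)$, the labelings $\Lambda_i^v$ and $\Lambda_{\omega_i(v)}$ differ on at most a $\Delta/4$ fraction of $P$.

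*Proof.* Let $x,x'$ be vertices of a site $s$, possibly equal. Suppose that $\sigma\ne\sigma'$ and $W_{s\sigma}\cap W_{s\sigma'}=\emptyset$. We claim that $\mu_i(T_i(x,\sigma)\cap T_i(x',\sigma'))$ is small.

Unite these two sets with optimal sets of traces $(a_s,\{g_{i\sigma}\})$ and $(a_s,\{g_{i\sigma'}\})$, respectively. By (E1) the traces being united are nested, so the excesses remain small. The two new traces form a modular pair by (4). The intersection $A$ of the enlarged sets therefore has small excess and trace $(a_s,\emptyset)$. By (7) and Lemma 4(a), $\mu_i(\tau A)$ is small. By Lemma 4(b), so is $\mu_i(A)$. This proves the claim.

Take $s=x$. The sets $W_{x\sigma}$ with $\sigma$ legal partition $\Omega$. The claim and Lemma 4(b),(c) then give the statement about regularity.

Next take an edge $s=xx'$ and legal labels $\sigma,\sigma'$ that violate it. The two parts use disjoint labels, so $W_{s\sigma}=W_{x\sigma}$ and $W_{s\sigma'}=W_{x'\sigma'}$. These sets are disjoint, and the claim applies. Thus the fraction of edges violated by $\Lambda_i^v$ has $\mu_i$-integral $O(\eta)$. Markov's inequality and soundness give the map $\omega_i$, which we define arbitrarily on the exceptional nodes. ∎

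Let $\nu_i$ be the image of $\mu_i$ under $\omega_i$.

**Lemma 6.** For every $j$ and every $F\subseteq\Omega$, we have $|\nu_1(\pi_j^{-1}F)-\nu_2(F)|=O(\eta/\gamma)$.

*Proof.* Fix $j$, and let $x\in P$. Let $\Sigma_1$ be the set of legal labels at $x$ whose $j$th bit is 1. Let $\Sigma_2$ be the set of those whose $0$th bit is 1. Put
$$Q=\{t_j\}\cup\{g_{i\sigma}:i\in\{1,2\},\ \sigma\in\Sigma_i\}.$$
Then $W_1=\pi_j^{-1}W_2$. Hence $r_x(Q)=1+p$, where $p=\lambda(W_1)=\lambda(W_2)$.

Put $T_i=\bigcup_{\sigma\in\Sigma_i}T_i(x,\sigma)$. Take an optimal set $A$ of trace $(a_x,Q)$, and let $Z_x=\tau(A\cup T_1\cup T_2)$. By uncrossing and (7), $G(Z_x)-1-p$ is small. By Lemma 4(a), so is $\mu_i(Z_x)-p$. By Lemmas 4 and 5, so are $p-\mu_i(T_i)$ and $\mu_i(T_i\setminus Z_x)$. Consequently
$$\mu_i(Z_x\triangle T_i)\quad\text{and}\quad G(Z_x)-1-\mu_i(Z_x)\quad\text{are small.}\tag{10}$$

By Lemma 4(a), Lemma 1 applies to $\mu_i$ plus a unit mass at $t_j$. Call the resulting flow $\phi_i$; it does not depend on $x$. By (3) and (10), $(c-\phi_i)(Z_x,\bar Z_x)$ is small. The difference $\psi=\phi_1-\phi_2$ satisfies $|\psi|\le(c-\phi_1)+(c-\phi_2)$.

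For $v\in U\cup\{\infty\}$, let $\zeta(v)\in\mathbb B^P$ record which of the sets $Z_x$ contain $v$. Averaging over $x\in P$ gives
$$\sum_{u,v}|\psi(u,v)|\operatorname{dist}(\zeta(u),\zeta(v))=O(\eta),\tag{11}$$
where $\operatorname{dist}$ is relative Hamming distance. Also, $\operatorname{div}\psi$ is within $O(\eta)$ of $\mu_1-\mu_2$ in the $\ell_1$ norm on $U\cup\{\infty\}$. At $\infty$ this uses Lemma 4(b).

We may assume $F\neq\emptyset$. Let $\theta(v)$ be 1 when $\operatorname{dist}(\zeta(v),\operatorname{Enc}(F))\le\Delta/3$, let it be 0 when this distance is at least $2\Delta/3$, and interpolate linearly in between. By (11),
$$\int\theta\,d\mu_1-\int\theta\,d\mu_2=\tfrac12\sum_{u,v}\psi(u,v)\big(\theta(u)-\theta(v)\big)+O(\eta)=O(\eta).$$
Now combine (10), Lemma 5 and Markov's inequality. Outside a set of $\mu_1$-measure $O(\eta/\gamma)$, the word $\zeta(v)$ is within $\Delta/12+\Delta/4=\Delta/3$ of $\operatorname{Enc}(\pi_j\omega_1(v))$. For such $v$, the value $\theta(v)$ is the indicator of $\pi_j\omega_1(v)\in F$. In the same way, outside a set of $\mu_2$-measure $O(\eta/\gamma)$, it is the indicator of $\omega_2(v)\in F$. ∎

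*Proof of Proposition 1.* Compare Lemma 6 for $j$ with the case $j=0$. This gives
$$\sum_j\sum_\omega|\nu_1(\pi_j^{-1}\omega)-\nu_1(\omega)|=O(\eta/\gamma)=O(\sqrt{c_0}).$$
Suppose that $|U|\le|\Omega|/2$. Then every level set $F_t=\{\omega:\nu_1(\omega)>t\}$ with $t>0$ has at most $|\Omega|/2$ elements. By expansion, the left side equals
$$\int_0^\infty\sum_j|\pi_jF_t\triangle F_t|\,dt\ \ge\ \kappa\int_0^\infty|F_t|\,dt\ =\ \kappa\,(1+O(\eta)).$$
This is impossible when $c_0$ is small enough. Hence $|U|>|\Omega|/2$, and all but seven elements of $U$ are AVs. ∎

## 4 Encoding a Test by a Function in $\mathcal F^k_2$

We now fit a test graph with almost $2^n$ vertices into $n+O(\log n)$ variables. The values of the function must stay polynomially bounded, and the addresses must be spread almost uniformly over the cube.

### 4.1 A test graph on the cube

**Lemma 7.** There is a $(\log N)^{-O(1)}$-sound test graph with $O(1)$ labels, bounded degree, no isolated vertices and $N(\log N)^{O(1)}$ edges.

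*Proof.* A circuit of size $O(N)$ recognizes the strings $(\operatorname{Enc}(\pi_j\omega))_{j=0}^4$. Take its verifier with $\rho=\Delta/40$, repeating random strings so that there are at least $N$ of them. Fix an accepted proof for each $\omega$.

Create a left vertex for each random string, labeled by the bits that the verifier reads. Also make each $x\in P$ a left vertex, labeled by its five input bits. Join the occurrences of each input or proof bit by a bounded-degree edge expander. Subdivide every expander edge by a right vertex labeled by that bit. Finally, give each left vertex a pendant right neighbor with a constant label. The two parts use separate copies of the labels.

Suppose that a labeling violates $v$ edges. An illegal label violates every incident edge. So we can make all labels legal by changing $O(v)$ of them, without creating new violations. Give each bit its majority value among its occurrences. By edge expansion, only $O(v)$ occurrences disagree with the majority.

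Suppose now that $v$ is at most a sufficiently small constant times $N$. Then the verifier accepts the majority string with probability greater than $1/2$. Its input part therefore agrees with some $\Lambda_\omega$ outside a $5\rho=\Delta/8$ fraction of $P$. It also agrees with the given labeling outside a $\Delta/8$ fraction of $P$. ∎

**Lemma 8.** For every large even $n$ there are $N\ge2^n/n^{O(1)}$ and an $n^{-O(1)}$-sound test graph with $O(1)$ labels, bounded degree and no isolated vertices, which can be placed in $\mathbb B^n$ as follows. Each vertex occupies an edge of the cube. Each graph edge $xx'$ occupies a point common to the cube edges of $x$ and $x'$. Every point and every cube edge is occupied $O(n^2)$ times.

*Proof.* Choose $N\ge 2^n/n^{O(1)}$ so that the graph of Lemma 7 has at most $2^n$ edges. Give each vertex $x$ an independent uniform point, and place $x$ on any cube edge through that point.

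For an edge $xx'$, let $y^l$ take its first $l$ coordinates from the point of $x'$ and the others from the point of $x$. Subdivide the edge by $n$ vertices that copy the label of $x$. Place the $l$th of them on the cube edge in direction $l$ through $y^{l-1}$. Place the $n+1$ new edges at $y^0,\dots,y^n$.

The graph remains bipartite because $n$ is even, and we again use separate copies of the labels in its two parts. A violated original edge forces a violation on its path. So the soundness decreases by a factor of at most $n+1$.

Split the original edges into $O(1)$ matchings. For one matching and one $l$, the points $y^l$ are independent and uniform. A given point occurs at least $n$ times among them with probability at most $1/n!$. A union bound over $O(n2^n)$ events gives the bound for points. The bound for cube edges follows because no vertex is isolated. ∎

### 4.2 Storing a table with small values

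Say that a function in $\mathcal F^2$ has *mass at most $M$* if it is the sum of two parts. The first is a nonnegative combination of terms $|z-z'|$ between AVs. The second is a member of $\mathcal F^2$ whose coefficients have total absolute value at most $M$. Such a function $h$ satisfies $|\hat h|\le M$, since the first part is nonnegative and vanishes when all AVs are zero.

**Lemma 9.** Let $\mathcal N$ be any set of vectors of Hamming weight $\ell$ in $\mathbb B^d$. There is $J(\mathbf y,u,\mathbf z)\in\mathcal F^2$ of mass $O(d^3)$ such that, for every $\mathbf y$ of weight $\ell$,
$$\min_{\mathbf z}J(\mathbf y,1,\mathbf z)=0,\qquad \min_{\mathbf z}J(\mathbf y,0,\mathbf z)=\begin{cases}-1&\text{if }\mathbf y\in\mathcal N,\\0&\text{otherwise.}\end{cases}$$

*Proof.* If $\mathcal N$ is empty, take $J=0$. If $\mathcal N=\{\mathbf 0\}$, take $J=u-1$. Otherwise the distinct hyperplanes $\mathbf b^\perp$, for $\mathbf b\in\mathcal N$, divide $\mathbb R^d$ into cells.

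Let $\varphi$ be the standard Gaussian density. For adjacent cells $K,K'$, let $\alpha_{KK'}$ be the integral of $\varphi$ over their common facet. Put $\beta_K=\int_K\mathbf p\,\varphi(\mathbf p)\,d\mathbf p$, and let $m_K$ be the $\ell_1$ norm of this vector. Then $\sum_K\beta_K=0$ and $\sum_Km_K\le d$. With one AV for each cell, define
$$J_0=\frac{\ell-1}{\sqrt\ell}\sum_{\{K,K'\}}\alpha_{KK'}|z_K-z_{K'}|-\sum_K\big(\langle\beta_K,\mathbf y\rangle+m_K(|\mathbf y|-\ell)\big)z_K+\sum_Km_K\,u(1-z_K).$$
All bilinear coefficients are nonpositive, and the mass is $O(d^2)$.

Let $|\mathbf y|=\ell$. If $u=1$, it is optimal to set every $z_K=1$, because $|\langle\beta_K,\mathbf y\rangle|\le m_K$. The value is then 0.

Now let $u=0$. The vector field $\varphi(\mathbf p)\mathbf y$ has divergence $-\langle\mathbf p,\mathbf y\rangle\varphi(\mathbf p)$. So $\sum_K\langle\beta_K,\mathbf y\rangle z_K$ is its inward flux through the boundary of the union of the selected cells. A facet in $\mathbf b^\perp$ contributes at most $\alpha_{KK'}\langle\mathbf b,\mathbf y\rangle/\sqrt\ell$. For $\mathbf b\ne\mathbf y$ we have $\langle\mathbf b,\mathbf y\rangle\le\ell-1$, so the first sum in $J_0$ pays for this contribution.

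If $\mathbf y\notin\mathcal N$, it follows that $J_0\ge0$, with equality at $\mathbf z=\mathbf 0$. If $\mathbf y\in\mathcal N$, each facet in $\mathbf y^\perp$ can lower the value by at most $\alpha_{KK'}/\sqrt\ell$. These facets have total weight $1/\sqrt{2\pi}$. Thus $J_0\ge-1/\sqrt{2\pi\ell}$, with equality for the half-space $\langle\mathbf p,\mathbf y\rangle>0$. Take $J=\sqrt{2\pi\ell}\,J_0$. ∎

### 4.3 The function

**Lemma 10.** The test graph of Lemma 8 is encoded by $f_0=\hat h_0$ for some $h_0\in\mathcal F^2$ of mass $n^{O(1)}$. The address variables are $\mathbf y\in\mathbb B^n$ and $O(\log n)$ further variables $\mathbf d$. For a random site $s$, the $\mathbf y$-part of $a_s$ takes each value with probability at most $n^{O(1)}2^{-n}$.

*Proof.* For a vertex $x$, let $\mathbf y^x\in\mathbb B^{n-1}$ list the coordinates that are constant on its cube edge. The *color* $\chi(x)$ consists of the direction of that edge, the weight of $\mathbf y^x$, and the index of $x$ among the vertices on that edge. There are $O(n^4)$ colors, and $x$ is determined by $\chi(x)$ and $\mathbf y^x$.

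Give each color $\chi$ a set $d_\chi$ of the variables $\mathbf d$, so that no set is contained in the union of at most two others. Random subsets of $n'=O(\log n)$ variables work, since each condition fails with probability at most $(7/8)^{n'}$.

The address of a vertex $x$ is the lower end of its cube edge, together with $d_{\chi(x)}$. The address of an edge $xx'$ is its point, together with $d_{\chi(x)}\cup d_{\chi(x')}$. This gives (E1). The claim about probabilities follows from Lemma 8, since both $P$ and the edge set have at least $N$ elements.

For each $\chi,\sigma,\omega$, apply Lemma 9 to the $n-1$ coordinates and the weight specified by $\chi$. Let $\mathcal N$ contain all vectors of that weight except the $\mathbf y^x$ with $\chi(x)=\chi$ and $\Lambda_\omega(x)=\sigma$. Call the result $J_{\chi\sigma\omega}$. With AVs $v_{1\omega}$ and $v_{2\omega}$, define
$$\begin{aligned}h_0=\frac1{|\Omega|}\sum_\omega\Big[&\sum_i\big(v_{i\omega}+b_i(1-v_{i\omega})\big)+\sum_jt_j\big(1-v_{1\omega}v_{2,\pi_j\omega}\big)\\&+\sum_{i,\sigma,\chi}\Big(J_{\chi\sigma\omega}(\mathbf y,u,\mathbf z)-u\,g_{i\sigma}\,v_{i\omega}\prod_{d\in d_\chi}d\Big)\Big].\end{aligned}$$
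Each summand in the second line has its own AVs $u,\mathbf z$. The monomials of degree above two have negative coefficients, and we replace them using
$$-x_1\cdots x_q=\min_z\,z\,(q-1-x_1-\dots-x_q).$$
Then $h_0\in\mathcal F^2$. Because we average over $\omega$, the mass is $n^{O(1)}$.

Let $B(a)=|\Omega|^{-1}\sum_{\omega,i,\sigma,\chi}\min_{u,\mathbf z}J_{\chi\sigma\omega}$. When all gates are zero, the second line contributes $B(a)$ at every address.

At an address $a_s$, the product over $d_\chi$ is nonzero only if $\chi$ is the color of a vertex $x$ of $s$. In that case $J_{\chi\sigma\omega}$ is evaluated at $\mathbf y^x$. The summand then has minimum $-g_{i\sigma}v_{i\omega}$ if $\Lambda_\omega(x)=\sigma$, and $-1$ otherwise. So the second line contributes
$$B(a_s)-\sum_{g_{i\sigma}\in Q}\lambda(W_{s\sigma})+\frac1{|\Omega|}\sum_{g_{i\sigma}\in Q}\ \sum_{\omega\in W_{s\sigma}}(1-v_{i\omega}).$$
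Put $F_i=\{\omega:v_{i\omega}=1\}$. Adding an element of $W_i$ to $F_i$ costs at most $1/|\Omega|$ and removes a penalty of at least that amount. We may therefore require $F_i\supseteq W_i$. The remaining minimization is the one that defines $r_s(Q)$, or $r(Q)$ when no gate is set. This proves (E2) and (E3). ∎

## 5 Bounds for Approximating Functions in $\mathcal F^k_2$

**Theorem 1.** There is an absolute constant $C$ with the following property. For every sufficiently large $k$ there is $f\in\mathcal F^k_2$ with values in $[0,1]$ such that every $h\in\mathcal F^2$ with $\|f-\hat h\|_1\le k^{-C}$ has at least $2^{2^k/k^C}$ AVs.

*Proof.* Consider first the function $f_0$ of Lemma 10, which has $n+O(\log n)$ variables, and an approximation $h$. Put $e(\mathbf y)=\max_{\mathbf d}\operatorname{dev}(\mathbf y,\mathbf d)$. The variables other than $\mathbf y$ have $n^{O(1)}$ settings. Hence the uniform mean of $e$ is at most $n^{O(1)}\|f_0-\hat h\|_1$.

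Choose $a^0=(\mathbf y^0,\mathbf 0)$ with $\mathbf y^0$ uniform. Walk to $a_s$ by correcting the coordinates of $\mathbf y$ in order and then setting $\mathbf d$. After $l$ coordinates have been processed, the first $l$ come from $a_s$ and the others are independent and uniform. By Lemma 10, the current point takes each value with probability at most $n^{O(1)}2^{-n}$. The walk has $O(n)$ steps. So for some choice of $\mathbf y^0$,
$$\mathbb E_s\delta_s\le n^{O(1)}\|f_0-\hat h\|_1.$$
Since $\gamma=n^{-O(1)}$, Proposition 1 applies whenever $\|f_0-\hat h\|_1\le n^{-C'}$, for a suitable constant $C'$. It gives more than $4^N/2-7\ge2^N$ AVs, where $N\ge2^n/n^{O(1)}$.

Let $M=n^{O(1)}$ bound the mass of $h_0$. Then $f=(f_0+M)/(2M)$ has values in $[0,1]$, and this rescaling changes errors by a polynomial factor. Given $k$, choose an even $n=k-O(\log k)$ for which $f$ has at most $k$ variables, and add dummy variables. In any approximation the dummy variables can be fixed without increasing the mean error. A sufficiently large $C$ now gives the statement. ∎

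**Theorem 2.** There is an absolute constant $C''$ such that, for all sufficiently large $m$,
$$(\log\log m)^{-C''}\ \le\ \operatorname{err}(m)\ \le\ O\!\left(\sqrt{\frac{\log\log\log m}{\log\log m}}\right).$$

*Proof.* For the lower bound take $k=\lceil2\log_2\log_2m\rceil$. Then $2^{2^k/k^C}>m$, so Theorem 1 gives $\operatorname{err}(m)\ge k^{-C}$.

The upper bound follows from [9] and [21]. Let $f\in\mathcal F^k_2$ have values in $[0,1]$. The junta theorem gives a set of $q=O(\varepsilon^{-2}\log(1/\varepsilon))$ variables. Let $f'$ be the average of $f$ over all other variables. This is the best $L_2$ approximation that depends only on the chosen variables, so $\|f-f'\|_1\le\varepsilon$. It is an average of restrictions of $f$, and hence lies in $\mathcal F^q_2$. By [21] it has a representation with at most $D(q)\le2^{2^q}$ AVs. Choose $\varepsilon$ so that $q\le\log_2\log_2m$. ∎

A *cut sparsifier of quality $1+\varepsilon$* is a capacitated graph with the same terminals that preserves the minimum cut value of every terminal bipartition within a factor $1+\varepsilon$.

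**Corollary 1.** There is an absolute constant $C$ such that, for every sufficiently large $k$, some capacitated undirected graph with $k$ terminals has no cut sparsifier of quality $1+k^{-C}$ with fewer than $2^{2^k/k^C}$ vertices. This holds even if the sparsifier may be directed.

*Proof.* Rewrite $h_0$ using $-uv=\frac12(|u-v|-u-v)$, $u=|u-0|$ and $-u=|u-1|-1$. This gives an undirected graph whose terminals are the original variables and two vertices representing 0 and 1. Its cut function is $h_0+M'$ for a constant $M'=O(M)$, where $M$ bounds the mass. The terminal bipartitions that separate 0 from 1 have minimum cut values $f_0(\mathbf x)+M'=O(M)$.

A sparsifier of quality $1+\varepsilon$ therefore gives $h\in\mathcal F^2$ with $|f_0-\hat h|=O(\varepsilon M)$ everywhere. Its AVs are the nonterminal vertices. Apply the bound for $f_0$ from the proof of Theorem 1, add isolated terminals if necessary, and enlarge $C$. ∎

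## 6 Discussion and open problems

Table 1 compares worst-case numbers of AVs. Without the submodularity requirement, every function of $k$ variables has an exact quadratic representation with $O(2^{k/2})$ AVs [1]. With it, even an inverse-polynomial mean error can cost a doubly exponential number. Our lower bound applies in particular to the overestimating functions considered in [21].

| Transformation | Lower bound | Upper bound |
|---|---|---|
| Exact, submodularity not required [1] | $\Omega(2^{k/2})$ | $O(2^{k/2})$ |
| Submodular, mean error $k^{-C}$ | $2^{2^k/k^C}$ | $D(k)$ [21] |
| Submodular, mean error $\varepsilon$, arity unrestricted | $2^{2^{(1/\varepsilon)^{\Omega(1)}}}$ | $2^{2^{O(\varepsilon^{-2}\log(1/\varepsilon))}}$ |

**Table 1.** The last two rows concern functions in $\mathcal F^k_2$ with values in $[0,1]$.

The results are asymptotic and say nothing about small cliques such as $k=5$. We have not optimized $C$, and we do not know the best exponent in Theorem 2. By that theorem, a constant mean error needs only a constant number of AVs. We leave open whether a constant *maximum* error can require a doubly exponential number.
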